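# Economic lot-sizing with a limited number of remanufacturing cycles

Claude

*Autonomous unpublished manuscript*

We study lot-sizing with remanufacturing when every delivered item returns after $k$ periods and may be used at most $L$ times. Items are indivisible and costs are linear, so without the limit the problem is a network flow problem. For stationary costs we determine exactly when the limit makes it hard. Let $K$ be the saving from one immediate reuse and $h$ the smaller holding rate. The problem is polynomially solvable if $L\le2$, $h=0$ or $K\le h$. For every other fixed choice of $L$ and costs it is strongly NP-hard, and it remains NP-hard for every sufficiently large fixed $k$. For arbitrary time-varying linear costs, with $k$ and $L$ part of the input, we give a polynomial-time approximation scheme for the savings from remanufacturing.

## 1. Introduction

A firm must meet known demands for one product over a finite horizon, without backlogging. Each delivered item comes back after a fixed usage time and may then be discarded, stored or remanufactured. Golany *et al.* (2001) reduced the linear-cost version of this problem to a transportation problem. They explicitly set aside items that can be remanufactured only a limited number of times. Yet such limits are natural in both of their applications: a pallet survives only so many repairs, and a tool only so many regrinds. We ask what a limit of $L$ uses per item does to the problem.

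One might expect it to do little, at least when costs are stationary. All uses have the same duration, so wear can be spread evenly by rotating the items. Rotation is indeed optimal when storage is free and reuse pays. However, we show that a limit of three uses makes the problem NP-hard as soon as storage has a positive price that is worth paying for one period. This includes the cost figures in the numerical example of Golany *et al.* (2001). Hardness persists when the costs, the limit and a sufficiently long usage time are all fixed, leaving the demands as the only input. On the positive side, we solve all remaining stationary cases, and we approximate the optimal savings arbitrarily well under any linear costs.

On the modeling side, the economics of limited durability were studied by Geyer *et al.* (2007) and El Saadany *et al.* (2013). Slaugh *et al.* (2016) treat usage-based loss in a stochastic rental system. We know of no complexity analysis of the deterministic planning problem. Earlier hardness results for lot-sizing with remanufacturing rely on set-up or other concave costs (Golany *et al.*, 2001; Van den Heuvel, 2004; Retel Helmrich *et al.*, 2014; Arulselvan *et al.*, 2022).

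On the computational side, the closest problem is mutual exclusion scheduling, which partitions intervals into the fewest groups of at most $L$ disjoint intervals. It is NP-hard for intervals of arbitrary lengths (Bodlaender and Jansen, 1995) but easy for equal lengths (Gardi, 2009). The latter is our case of free storage.

We borrow three techniques. Reductions that lay wires in a grid are standard for path partition problems (see Van Bevern *et al.*, 2017). Repeated doubling is a known way to encode numbers in narrow integer programs (Ganian *et al.*, 2017; see also Briański *et al.*, 2025). Our approximation scheme uses the shifting technique of Hochbaum and Maass (1985) and Baker (1994).

Section 2 formulates the problem and gives an example. Section 3 proves the hardness results, Section 4 gives the algorithms, and Section 5 lists open questions.

## 2. Problem definition and model formulation

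There are $T$ periods, and the data are as follows:

- $D_t$ = number of items demanded in period $t$, written in binary;
- $k\ge1$ = usage time: an item delivered in period $t$ is available for remanufacturing and redelivery in period $t+k$;
- $L\ge1$ = maximum number of deliveries of any one item;
- $P_t,R_t\ge0$ = unit production and remanufacturing costs;
- $H_t,W_t\ge0$ = unit holding costs of serviceable and used items;
- $S_t$ = unit cost of discarding a used item, possibly negative.

Costs are rational and items are indivisible. Both inventories start and end empty. We take $D_t=0$ for $t>T-k$, so that all items return within the horizon, and write $n=\sum_tD_t$. We call the problem of meeting all demands at minimum cost the Limited Remanufacturing Problem (LRP).

Following Golany *et al.* (2001), we define the cheapest ways to produce, discard and reuse one item:

$$P_t^*=\min_{\tau\le t}\Big(P_\tau+\sum_{i=\tau}^{t-1}H_i\Big),\qquad S_t^*=\min_{t\le\tau\le T}\Big(\sum_{i=t}^{\tau-1}W_i+S_\tau\Big),$$

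$$R_{t_1t_2}=\min_{t_1\le\tau\le t_2}\Big(\sum_{i=t_1}^{\tau-1}W_i+R_\tau+\sum_{i=\tau}^{t_2-1}H_i\Big).$$

An *itinerary* $I=(t_1,\dots,t_\ell)$ lists the periods in which one item is delivered. It must satisfy $1\le\ell\le L$, $t_{a+1}\ge t_a+k$ and $t_\ell\le T-k$. Two successive deliveries $(i,j)$ form a *link*. Compared with using two separate items, the link saves

$$\Delta_{ij}=P_j^*+S_{i+k}^*-R_{i+k,j}.$$

Let $\Delta(I)$ be the total saving of the links of $I$. The least cost of carrying out $I$ is $\sum_{t\in I}(P_t^*+S_{t+k}^*)-\Delta(I)$. Hence the optimal total cost is $C^*=C_1-V$, where $C_1=\sum_{t\le T-k}D_t(P_t^*+S_{t+k}^*)$ is the cost without remanufacturing, and

$$\text{(LRP)}\qquad V=\max\sum_I\Delta(I)f_I,$$

subject to

$$\sum_{I\ni t}f_I\le D_t\quad\forall t,\qquad f_I=0,1,2,\dots\quad\forall I.$$

A feasible $f$ is a *plan*. Demand left uncovered is met by items used once. Cutting a link preserves feasibility, so some optimal plan uses only links with positive savings.

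For stationary costs $P,H,R,W,S$, put

$$K=P+S-R,\qquad h=\min(H,W).$$

Then

$$\Delta_{ij}=K-h\,(j-i-k).\tag{1}$$

We call $j-i-k$ the *idle time* of the link.

*Example*

Take the figures of Golany *et al.* (2001): $k=2$, $P=10$, $H=3$, $R=5$, $W=1$ and $S=0$. Thus $K=5$ and $h=1$. Let $T=12$, with one item demanded in each of the periods $1,3,5,6,8,10$.

With no limit, the itineraries $(1,3,5)$ and $(6,8,10)$ are optimal and cost 40. With $L=2$, cutting them gives cost 50, whereas the optimal plan $(1,3),(5,8),(6,10)$ costs 48. Putting half an item on each pair within $\{1,3,5\}$ and within $\{6,8,10\}$ would cost 47. So the LRP is solved neither by cutting the unrestricted optimum nor by linear programming.

## 3. Computational complexity when the costs are stationary

**Theorem 1.** *Fix $L\ge3$ and any stationary costs with $0<h<K$.*

*(i) When $k$ is part of the input, the LRP is NP-hard even if every demand is 0 or 1.*

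*(ii) There is a constant $k_0$, depending only on $L$ and the costs, such that the LRP is NP-hard for every fixed $k\ge k_0$.*

Both parts come from one construction. A *triple system* has elements $e$, each with a color in $\{0,1,2\}$ and a positive integer requirement $b_e$, and triples $\tau$, each containing one element of each color. It is *solvable* if there are non-negative integers $p_\tau$ with

$$\sum_{\tau\ni e}p_\tau=b_e\qquad\forall e.\tag{2}$$

Its incidence graph joins each triple to its three elements. An edge takes the color of its element. Colors are added modulo 3.

A *layout* is a drawing of this graph with integer coordinates in which:

- each element and each triple is a vertical segment of positive length;
- each edge is a simple path of alternately horizontal and vertical segments, the first and last being horizontal;
- the edges at an element meet it at distinct points;
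- at a triple, the edge of color 2 leaves the lower end to the left, and the edge of color 1 leaves the upper end to the right;
- the edge of color 0 leaves either the lower end to the right or the upper end to the left;
- there are no other intersections.

The two choices for color 0 give the two possible cyclic orders of the edges at a triple. Any plane drawing can therefore be redrawn as a layout.

**Lemma 1.** *Fix $L$ and the costs as in Theorem 1, and let $\delta=\lceil K/h\rceil-1$. Given a triple system, a layout of width $\omega\ge1$, and any $k\ge31L\delta\omega$, one can construct an LRP instance with usage time $k$ and a number $V_0$ such that $V\ge V_0$ if and only if the system is solvable. No demand exceeds $B=\max_eb_e$. The time needed is polynomial in $k$, $\log B$ and the dimensions of the layout.*

**Proof.** We turn the layout into a set of grid points, and then turn the points into periods.

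*The pieces.* Translate the layout so that its least $x$-coordinate is 0 and its least $y$-coordinate is 1. Multiply all coordinates by $30L$, and let $X=30L\omega$.

A *cell* is an integer point $(x,y)$, and its color is $x+y$ modulo 3. A *step* moves one unit up or right, and so increases the color by one. A *tile* is a path of three cells joined by two steps. We replace the segments of the layout by three kinds of pieces.

A *bar* of color $i$ replaces each element of color $i$, and also each vertical segment on an edge of color $i$. It consists of the cells of the segment, extended by two to four cells at each end so that the lowest cell has color $i+1$ and the highest has color $i+2$. For some $g$, it has $g-1$ cells of color $i$ and $g$ cells of each other color.

A *hub* replaces each triple. Its *stem* consists of the cells of the triple's segment. There are $3g+1$ of these for some $g$, and both ends have color 0. Its *stub* consists of the next two cells along the edge of color 0. On each edge, the first cell beyond the hub has the color of that edge (Fig. 1).

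```
      0 [1]                 [0] 1  2  0 [1]
      2                               2
      1                               1
  [2] 0  1  2 [0]                 [2] 0
```

Fig. 1. The two hubs, shortened to $g=1$. Numbers are colors, and brackets mark wire ends.

A *wire* of color $i$ replaces each horizontal segment on an edge of color $i$. It is a path of steps through the columns lying between the two pieces that the segment joins. Both of its end cells are to have color $i$.

To arrange this, note that at most one end is at a hub. If there is such an end, place it as in Fig. 1. Otherwise lower the left end by at most two units to give it color $i$. Then insert zero, one or two upward steps near the middle so that the other end also has color $i$. Take each upward step from color $i+1$ to color $i+2$. The wire stays within two units of its segment, so each end is horizontally adjacent to the intended piece.

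A *run* is a maximal set of vertically consecutive cells of the construction. The runs are the bars, the stems, the two-cell upward steps of wires, and single cells. For a run $\rho$, let $\gamma(\rho)=\lceil|\rho|/3\rceil$. This is the largest number of its cells that share a color.

*Tilings.* The pieces can be partitioned into tiles as follows.

(a) A wire of color $i$ with either end cell removed splits into consecutive tiles. These all begin at color $i$ or all begin at color $i+1$, so no upward step is cut.

(b) A bar of color $i$ can be tiled together with any one adjacent wire end. An end on the left takes its neighbor in the bar and the cell above it. An end on the right takes its neighbor and the cell below it. In both cases the two bar cells have colors $i+1,i+2$ from bottom to top. The parts above and below them thus have lengths divisible by three, and we tile these vertically.

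(c) A hub can be tiled alone, by joining the stub to the adjacent stem cell and tiling the rest vertically. It can also be tiled together with all three wire ends. Join the end of color 0 to the stub, the end of color 2 to the two lowest stem cells, and the end of color 1 to the two highest. Tile the rest vertically.

In each case, a run $\rho$ is met by exactly $\gamma(\rho)$ tiles.

The *spider* of a triple consists of its hub and the wires and bars along its three edges, excluding the element bars. If every wire gives its end nearer the hub to the adjacent piece, (a)–(c) tile the whole spider. We call this the *closed* tiling. If every wire gives up its other end, they tile everything except the three wire ends next to the element bars. We call this the *open* tiling.

*The instance.* A cell $(x,y)$ of the construction, with $x+y=3a+c$ and $c\in\{0,1,2\}$, yields the following *sites* $(x,r)$:

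$$r=aL\ \text{ if }c=0,\qquad r=aL+1\ \text{ if }c=1,\qquad r=aL+2,\dots,aL+L-1\ \text{ if }c=2.$$

The *class* of a site is $r$ modulo $L$. Classes 0 and 1 have colors 0 and 1, and all other classes have color 2.

Site $(x,r)$ stands for period $1+rk+\delta x$. Since $\delta\ge1$ and $k\ge\delta(X+2)$, different sites give different periods. The demand is $b_e$ at each site of the bar of element $e$, is $B$ at each site of a spider, and is zero in all other periods. The horizon ends $k$ periods after the last demand.

Writing $d(\rho)$ for the common demand at the sites of run $\rho$, put

$$\kappa=K-h\delta,\qquad s_0=\sum_\rho d(\rho)\gamma(\rho),\qquad V_0=Kn-(K-\kappa)s_0-\kappa n/L.$$

By the choice of $\delta$, we have $0<\kappa<K\le2h\delta$.

*An upper bound.* A link from $(x,r)$ to $(x',r')$ would have idle time

$$(r'-r-1)k+\delta(x'-x).$$

This is negative if $r'\le r$ and at least $2\delta$ if $r'\ge r+2$. By (1), the only links with positive savings therefore go to $(x,r+1)$, saving $K$, and to $(x+1,r+1)$, saving $\kappa$.

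Consider a plan using only such links, completed with one-use itineraries so that it covers all demand. Let it have $m$ itineraries, counted with multiplicity. Each contains at most one site of each class, and $m\ge n/L$.

The part of an itinerary in one column $x$ is consecutive and lies in one run. Call it a *stint*, and let $s$ be the total number of stints. Run $\rho$ has $d(\rho)\gamma(\rho)$ units of demand in some single class, so it contains at least that many stints. Thus $s\ge s_0$. The saving of the plan is

$$K(n-s)+\kappa(s-m)=Kn-(K-\kappa)s-\kappa m\le V_0.\tag{3}$$

Equality holds exactly when every itinerary has $L$ deliveries and every run $\rho$ contains $d(\rho)\gamma(\rho)$ stints.

*A solution gives a plan.* Let $p$ satisfy (2). For each triple $\tau$, take $p_\tau$ copies of the open tiling and $B-p_\tau$ copies of the closed tiling. This leaves exactly $b_e$ copies of wire ends next to the bar of $e$. Tile each of them with one copy of that bar, using (b).

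The sites of any tile form an itinerary with $L$ deliveries. These itineraries cover the demand exactly, with $d(\rho)\gamma(\rho)$ stints in each run. Their saving is $V_0$.

*A plan gives a solution.* Suppose equality holds in (3). Every itinerary then contains exactly one site of each class.

The cells at the two ends of a link differ by at most one in each coordinate. Pieces arising from disjoint parts of the layout differ by at least $30L-8>L$ in some coordinate. Hence an itinerary meets at most one spider and at most one element bar. If it meets the spider of $\tau$ and the bar of $e$, then $e\in\tau$.

The closed tiling shows that the spider of $\tau$ has the same total demand in every class. Each itinerary lying wholly inside it serves one unit of every class. So the number of its units of a given class that are served by itineraries meeting an element bar does not depend on the class. Call this number $p_\tau$.

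Now let $e$ have color $i$, and let its bar have $3g-1$ cells. Exactly $b_eg$ itineraries meet the bar. A class whose color is not $i$ has $b_eg$ units of demand in the bar, so all these itineraries serve that class inside the bar. They can therefore serve only color $i$ outside it.

A class $c$ of color $i$ has $b_e(g-1)$ units in the bar. Exactly $b_e$ of these itineraries thus serve class $c$ outside the bar, in spiders of triples containing $e$. Conversely, if $e\in\tau$, each of the $p_\tau$ units of class $c$ counted above is served through the bar of an element of $\tau$ of color $i$. That element is $e$. This proves (2). ■

**Proof of Theorem 1.** (i) Planar three-dimensional matching is the solvability problem with a planar incidence graph and all $b_e=1$. It is NP-complete even when each element lies in at most three triples (Dyer and Frieze, 1986).

A planar graph of maximum degree three has a crossing-free rectilinear grid drawing of polynomial size, computable in polynomial time (Valiant, 1981). Refining the grid by a constant factor and redrawing a small square around each vertex gives a layout. Apply Lemma 1 with $k=31L\delta\omega$ and $B=1$.

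(ii) By Lemma 1, it suffices to prove that solvability is NP-hard for systems given with layouts of constant width and polynomial height. We reduce from the following NP-complete problem (Lueker, 1975): given positive integers $a_1,\dots,a_\nu,A$, are there non-negative integers $\xi_i$ with $\sum_ia_i\xi_i=A$?

Write $a_i=\sum_{j=0}^Ja_{ij}2^j$ with $a_{ij}\in\{0,1\}$, and put $M=2^JA$. For each pair $(i,j)$, let $\mu=\mu_{ij}=2+a_{ij}$, and form a ring of triples numbered $1,\dots,4\mu-2$ clockwise. Neighboring triples share a private element of requirement $M$, with colors 0 and 1 alternating around the ring. These elements force all odd triples to have a common value $\xi_{ij}\in[0,M]$, and all even triples to have value $M-\xi_{ij}$.

Call triples $1,3,\dots,2\mu-1$ *positive* and triples $2\mu,2\mu+2,\dots,4\mu-2$ *negative*. There remain $\mu-1$ triples of each parity. They share an element of color 2 drawn inside the ring. Its requirement is $(\mu-1)M$, which is met automatically.

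The other elements of color 2 are $F$, $G$, and $E_{ij}$ for $0\le j<J$. In clockwise order, we assign:

- the first $a_{ij}$ positive triples to $F$;
- the other two positive triples to $E_{ij}$, or to $G$ if $j=J$;
- the first $\mu-1$ negative triples to $G$;
- the last negative triple to $E_{i,j-1}$, or to $G$ if $j=0$.

The requirements are

$$b_{E_{ij}}=M,\qquad b_F=A,\qquad b_G=M\sum_{i,j}\mu_{ij}-\nu JM-A>0.$$

The equation at $E_{ij}$ says $\xi_{i,j+1}=2\xi_{ij}$. The equation at $F$ then says $\sum_ia_i\xi_{i0}=A$. The equation at $G$ follows from the others, since the values of the positive and negative triples of a ring sum to $\mu_{ij}M$. Any solution of the given problem has $2^j\xi_i\le M$ for $j\le J$. Thus the system is solvable exactly when that problem has a solution.

For the layout, draw $F$ and $G$ as long segments on the left and right. Between them, stack the rings from bottom to top in lexicographic order, each in its own box. The four groups of edges above leave the box through its left, top, right and bottom sides, in agreement with their cyclic order. In each gap between boxes, the three edges either meet at an element $E_{ij}$ or turn right and run to $G$ without crossing. The edges below the first box and above the last also turn right to $G$.

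There are only two kinds of box and finitely many kinds of gap. Fixing one drawing of each gives constant width and height $O(\nu(J+1))$. ■

## 4. Exact and approximate solution when the costs are linear

We first show that Theorem 1 covers all the hard stationary cases. Each remaining case reduces to a classical problem.

**Theorem 2.** *The LRP is solvable in polynomial time if $L\le2$, for any linear costs. It is also solvable in polynomial time for arbitrary $L$ if costs are stationary and either $K\le h$ or $h=0$.*

**Proof.** The case $L=1$ is trivial. For $L=2$, take periods as vertices and links as edges. Then (LRP) is a maximum-weight $b$-matching problem with vertex capacities $D_t$, which is polynomially solvable with capacities written in binary (Anstee, 1987).

If $K\le h$, then by (1) we need only links with no idle time. This leaves $O(T^2)$ itineraries of the form $(t,t+k,t+2k,\dots)$. Order the rows of (LRP) first by residue modulo $k$ and then by time. Each column has consecutive ones, so the matrix is totally unimodular and linear programming solves the problem.

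If $h=0<K$, we must minimize the number of items, as in Gardi (2009). This number is at least

$$m=\max\Big\{\lceil n/L\rceil,\ \max_t\sum_{t\le i<t+k}D_i\Big\}.$$

Number the units of demand chronologically, and give item $j\in\{1,\dots,m\}$ the units $j,j+m,j+2m,\dots$. It receives at most $L$ units. These are at least $k$ periods apart, since otherwise $k$ consecutive periods would contain $m+1$ units. Items $j$ and $j+1$ have the same itinerary unless $j\equiv D_1+\dots+D_t\pmod m$ for some $t$. The plan can therefore be listed in at most $T+1$ groups. ■

We now turn to arbitrary linear costs. Salvage revenues can make the total cost zero or negative, so we measure quality by the saving. This is also the objective in the transportation problem of Golany *et al.* (2001).

**Theorem 3.** *Let $0<\varepsilon<1$. For arbitrary time-varying linear costs, with $k$ and $L$ part of the input, a plan with saving at least $(1-\varepsilon)V$ can be found in time $(T/\varepsilon)^{O(1/\varepsilon^3)}$ times a polynomial in the input length.*

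The main subroutine is a dynamic program whose exponent does not depend on $k$. Call periods $rk+1,\dots,(r+1)k$ *round* $r$.

**Lemma 2.** *Suppose every $q$th round has no demand. Let some periods be marked, with total demand at most $N\ge1$. Among plans in which every itinerary contains a marked period, one of maximum saving can be found in time $(N+1)^{O(qL)}$ times a polynomial in the input length.*

**Proof.** The *state* $\sigma=(a,b)$ of an item records its number $a\in\{1,\dots,L\}$ of deliveries so far, and whether one of them was in a marked period ($b=1$) or not ($b=0$).

Let $x_t$ be the number of itineraries beginning in period $t$. For items of state $\sigma$ in period $t$, define:

- $e_t^\sigma$ = number returning and kept for another use;
- $z_t^\sigma$ = number remanufactured;
- $g_t^\sigma$ = number taken from stock and delivered again;
- $u_t^\sigma,y_t^\sigma$ = used and serviceable stocks at the end of the period.

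These five variables are zero when $a=L$. Let $d_t^\sigma$ count the deliveries in period $t$ that leave the item in state $\sigma$. It is a fixed sum of variables among $x_t$ and the $g_t^{\sigma'}$, and is zero for $t\le0$.

Over integers between 0 and $N$, maximize

$$\sum_{t,\sigma}\big(S_t^*e_t^\sigma+P_t^*g_t^\sigma-W_tu_t^\sigma-R_tz_t^\sigma-H_ty_t^\sigma\big),$$

subject to zero initial and final stocks and

$$\begin{aligned}
&x_t+\sum_\sigma g_t^\sigma\le D_t,\\
&e_t^\sigma\le d_{t-k}^\sigma,\quad\text{with equality if }b=0,\\
&u_t^\sigma=u_{t-1}^\sigma+e_t^\sigma-z_t^\sigma,\qquad y_t^\sigma=y_{t-1}^\sigma+z_t^\sigma-g_t^\sigma.
\end{aligned}\tag{4}$$

A plan of the required kind has at most $N$ items. Timing each link optimally turns it into a solution of (4) whose value is its saving.

Conversely, tracing individual items through a solution gives itineraries. An item with $b=0$ must be kept and delivered again, so each itinerary contains a marked period. Each link $(i,j)$ contributes at most $\Delta_{ij}$ to the objective. It therefore suffices to solve (4).

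Let $w_t$ be the vector of the $O(L)$ variables of period $t$. The constraints of that period involve only $w_t$, $w_{t-1}$ and $w_{t-k}$. Cut the horizon after each of the prescribed empty rounds, obtaining blocks of at most $q$ rounds. In the first round of a block we have $d_{t-k}^\sigma=0$. So a block depends on earlier blocks only through the vector of the period immediately before it.

Write the periods of a block as an array with one round per row; the final row of the horizon may be incomplete. Period $t-k$, when it is in the block, lies in the same column as $t$. Period $t-1$ lies in the preceding column, unless $t$ is in column 1. In that case it lies in column $k$ or immediately precedes the block.

Each column has $(N+1)^{O(qL)}$ possible assignments. Enumerate the assignments to column $k$ and to the period preceding the block. All remaining constraints involve a single column or two adjacent columns, so the best completion is found by dynamic programming across the columns.

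This gives the best value of each block for every choice of its incoming and final vectors. A second dynamic program, over the blocks, completes the solution. ■

**Proof of Theorem 3.** Put $q=\lceil7/\varepsilon\rceil$ and $M=qT$. The procedure is as follows.

- *Step 1.* Replace $L$ by $\min(L,q)$. Perform Steps 2–4 for each $s\in\{0,\dots,q-1\}$ and $j\in\{1,\dots,q\}$.
- *Step 2.* Starting from the original demands, set $D_t$ to zero if its round is congruent to $s$ modulo $q$, or if $M^{j-1}<D_t\le M^j$. Call a period *small* if now $0<D_t\le M^{j-1}$, and *large* if $D_t>M^j$.
- *Step 3.* Apply Lemma 2 with the small periods marked and $N=TM^{j-1}$.
- *Step 4.* Find a basic optimal solution $f$ of the linear relaxation of (LRP) restricted to the large periods. Add $\lfloor(1-1/q)f_I\rfloor$ copies of each itinerary $I$ to the plan from Step 3.
- *Step 5.* Return the best of the $q^2$ plans.

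Each plan is feasible. Step 4 uses no small period. At a large period $t$, Step 3 uses at most $N=M^j/q<D_t/q$ units, and Step 4 uses at most $(1-1/q)D_t$.

To bound the loss, start with an optimal plan whose links have positive savings. Number the links along each itinerary. Some residue class of these numbers modulo $q$ carries at most $V/q$ of the saving. Cutting those links leaves itineraries with at most $q$ deliveries.

For uniformly random $(s,j)$, Step 2 removes any given period with probability at most $2/q$. Delete the removed periods from the itineraries, splitting the itineraries there. Each link is lost with probability at most $4/q$. For some $(s,j)$, the reduced instance therefore has optimum

$$V'\ge(1-1/q)(1-4/q)V.$$

For this pair, let $V_1$ be the saving in Step 3 and $V_2$ the value of the linear program. Every itinerary either contains a small period or consists of large periods. Hence $V'\le V_1+V_2$.

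Let $\Delta_{\max}\ge0$ be the greatest saving of an itinerary on large periods, or zero if there are no large periods. Such an itinerary can be used $M$ times, so $V_2\ge qT\Delta_{\max}$. Since $f$ has at most $T$ positive entries, Step 4 adds a saving of at least

$$(1-1/q)V_2-T\Delta_{\max}\ge(1-2/q)V_2.$$

The returned plan thus saves at least $(1-2/q)V'\ge(1-7/q)V\ge(1-\varepsilon)V$.

Finally, $N\le(qT)^q$, $L\le q$, and each linear program has at most $(T+1)^q$ variables. Lemma 2 gives the stated running time. ■

**Corollary 1.** *Fix $L\ge3$ and stationary costs with $0<h<K$, and let $k$ be part of the input. Both the total cost and the saving admit polynomial-time approximation schemes. Neither admits a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.*

**Proof.** Here $P+S>R\ge0$. Every item costs at least $P+S$, and at least $n/L$ items are needed. Thus $V\le C_1\le LC^*$, and the plan of Theorem 3 costs at most $C^*+\varepsilon V\le(1+\varepsilon L)C^*$.

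In the instances of Theorem 1(i), all costs and savings are integer multiples of a fixed positive rational, and both optima are $O(T)$. A relative error of $c/T$, for a small enough constant $c$, would therefore give an exact optimum. ■

## 5. Final comments

For every fixed life $L$ and every fixed choice of stationary linear costs, we have decided whether the planning problem is polynomially solvable or NP-hard. The hard cases are exactly those with $L\ge3$ and $0<h<K$. No set-up cost or capacity limit is involved.

Theorem 1(ii) cannot be improved to strong NP-hardness unless $\mathrm P=\mathrm{NP}$. If every period is marked, program (4) with $N=n$ describes the whole LRP. A forward dynamic program that remembers the last $k$ vectors $w_t$ solves it with $(n+1)^{O(kL)}$ states per period, which is pseudo-polynomial for fixed $k$ and $L$.

Two questions remain open. Our constant $k_0$ is large, and we do not know the complexity for very short usage times such as $k=1$ or $k=2$. We also do not know whether the scheme of Theorem 3 can be made to run with an exponent of $T$ that is independent of $\varepsilon$.
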